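# Distributed Quantum Learning over Compromised Devices: How Post-Quantum Cryptography Determines the Convergence Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed quantum learning (DQL), a classical server trains a variational circuit from measurements reported by many quantum devices. Cryptography is usually treated as an overhead on the links. This paper shows that, once some devices are compromised, cryptography decides how far training can converge. For $D$ parameters, $H$ shots per device, $U$ devices and compromise rate $\alpha$, we prove three results. (i) Against unbounded attackers, every protocol with classical messages stalls at gradient norm $\Omega(\min\{1,\alpha\sqrt D/(H\sqrt{\log U})\})$ on a strongly convex instance, even with perfectly secure links and unlimited interaction. (ii) Under the learning with errors (LWE) assumption, a polynomial-time protocol over the same links reaches $\tilde O(\alpha/\sqrt H)$ on that instance against efficient attackers. For general circuits, non-convex objectives and heterogeneous data, its error floor is minimax optimal up to a logarithm, even among protocols with quantum links. (iii) Any efficient classical-message protocol that beats the first bound against efficient attackers implies the existence of one-way puzzles. Cryptographic hardness is therefore necessary for optimal robust training, although the task has no secrecy requirement.

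## I. Introduction

DQL trains one quantum model on data held by many small processors. Each processor has a limited supply of its data state, and the server receives only classical reports. Pokharel et al. [1] recently argued that the convergence and post-quantum security of such systems should be studied together. They bound convergence in terms of shots and participation, and they protect the links with lattice-based encryption and signatures. Their convergence bound assumes honest devices, and they leave malicious clients to future work.

### A. Motivation: Secure Links Do Not Secure Measurements

Classically, a fraction $\alpha$ of malicious clients with $H$ samples each causes an error of about $\alpha/\sqrt H$, whatever the dimension. The components of a quantum gradient, however, can be incompatible observables. A report then reveals little about each of them, so the server must amplify it, and forged reports are amplified too. Signatures do not help, because a compromised device signs its own forgeries.

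We ask whether this loss is a physical limit. It is one for unbounded attackers, but it disappears under a standard lattice assumption.

### B. Related Work

*1) DQL:* Federated training on quantum data was proposed in [2], and its convergence under shot noise is studied in [1]. Robust aggregation schemes and attacks are evaluated in [3], [4]. *These works do not determine the best error attainable with compromised devices.*

*2) Robust learning:* The classical floors $\alpha/\sqrt H$ and, for heterogeneity $\zeta$, $\sqrt\alpha\,\zeta$ appear in [5]–[7]. Our aggregator adapts the dimension halving of Lai, Rao and Vempala [8] and the within-batch variance correction of Jain and Orlitsky [9]. The closest quantum result is due to Aliakbarpour et al. [10], who show that corrupted outcomes force error $\Omega(\alpha\sqrt d)$ on non-adaptive single-copy tomography in dimension $d$. Local differential privacy has a similar weakness [11], and cryptography has been used there to enforce the randomizer [12]. That analogy guided this paper. *The bound in [10] does not cover interaction, collective measurements or efficient attackers.*

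*3) Classical control of quantum devices:* Cryptography lets a classical party control a quantum one [13]–[15], and it has been applied to adversarial examples [16]. Kalai, Khurana and Raizes [17] obtain general classical-client two-party computation from LWE. Under LWE, our Lemma III.2 is essentially a special case of their theorem, and we do not claim that functionality as new. We give a short proof of it from oblivious state preparation alone, using compiled magic-square tests [18], [19] and measurement-only verification [20], [21]. In the converse direction, certain qubit tests imply key agreement [22], and reusable authentication over classical channels requires one-way puzzles [23]. *To our knowledge, no earlier work shows that the optimal error of robust quantum training depends on cryptographic hardness.*

### C. Key Contributions

- We prove a dimension-dependent floor for all classical-message protocols. The attack makes the server's entire view almost independent of the data (Theorem 1, Section II).
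- We remove this dependence up to a logarithm under LWE, and prove a matching lower bound that allows quantum links (Theorem 2, Section III).
- We show that every efficient way of beating the first floor implies a cryptographic primitive (Theorem 3, Section III).

## II. System Model

### A. Baseline DQL Framework

Device $u$ holds $H$ copies of an $n$-qubit state $\rho_u$, drawn independently from an unknown population. Here $H$ is the device's whole shot budget, whereas in [1] it counts shots per circuit evaluation. Labels can be stored in $\rho_u$.

The model is $W(w)=\prod_{j=1}^D e^{-iw_jP_j/2}V_j$, with fixed circuits $V_j$. The generators $P_j$ and the readout $O_0$ are signed Pauli strings. With $O(w)=W(w)^\dagger O_0W(w)$ and a known regularizer $f_0$, the objective is

$$f(w)=\mathbb E_u\operatorname{tr}(\rho_uO(w))+f_0(w).$$

The parameter-shift rule gives the gradient observables

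$$G_j=\partial_jO=\tfrac12\big[O(w+\tfrac\pi2e_j)-O(w-\tfrac\pi2e_j)\big].$$

Write $G_v=\sum_jv_jG_j$, $g_u=(\operatorname{tr}\rho_uG_j)_j$ and $g=\mathbb Eg_u$.

To take a *gradient sample* from one copy, choose $j\in[D]$ and $s=\pm1$ uniformly, measure $O(w+s\frac\pi2e_j)$ with outcome $o$, and output $\xi=Dso\,e_j$. On a state $\rho$, its mean is $(\operatorname{tr}\rho G_j)_j$.

### B. Partial Participation with Compromised Devices

Each device is compromised independently with probability $\alpha$ before training. Compromised devices know the population and may behave arbitrarily.

A *classical-message protocol* involves at most $U$ devices, which share no entanglement, and any finite number of steps. In each step the server selects a device, sends it a string and receives a string. Finally it outputs $\hat w$. Devices may measure their copies jointly and keep quantum memory between steps. Links are authenticated, and our lower bounds also allow them to be perfectly private. The model includes local updates, messages relayed between devices, and any client-selection rule.

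### C. Convergence Analysis

The server knows $\alpha$ and the constants below. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption II.1 (Smoothness).** *$f$ is $L$-smooth and $f(0)-\inf f\le\Delta$.*

**Assumption II.2 (Bounded Shot Noise).** *$\|G_v(w)\|\le\sigma$ for all $w$ and unit $v$, where $1\le\sigma\le\sqrt D$.*

**Assumption II.3 (Bounded Heterogeneity).** *$\mathbb E\|g_u(w)-g(w)\|^2\le\zeta^2$ for all $w$.*

For the lower bound, let $D\ge4$ and $0<\alpha\le1/2$, and set

$$\delta=\min\Big\{\frac14,\ \frac{\alpha\sqrt D}{5H\sqrt{\ln(20U)}}\Big\}.\tag{1}$$

Take pairwise anticommuting Pauli strings $\Gamma_0,\dots,\Gamma_D$ on $n=\lceil D/2\rceil$ qubits. Put $O_0=\Gamma_0$, $P_j=i\Gamma_0\Gamma_j$, $V_j=I$ and $f_0=\|w\|^2/2$. For a unit vector $v\in\mathbb R^D$, every device holds

$$\rho_v=2^{-n}\Big(I+\delta\sum_{j=1}^Dv_j\Gamma_j\Big).$$

Denote the objective by $f_v$. Averages over $v$ use the uniform distribution on the sphere.

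### D. Lemmas

**Lemma II.1.** *Each $f_v$ is $\frac14$-strongly convex and satisfies Assumptions II.1–II.3 with $L=\frac74$, $\Delta=\frac14$, $\sigma=1$ and $\zeta=0$. No $w$ has both $\|\nabla f_v(w)\|<\delta/2$ and $\|\nabla f_{-v}(w)\|<\delta/2$.*

*Proof:* See Appendix A.

**Lemma II.2.** *For every nonzero $E\succeq0$ and $p\ge1$,*

$$\mathbb E_v\left(\frac{\operatorname{tr}E\rho_v^{\otimes H}}{\mathbb E_{v'}\operatorname{tr}E\rho_{v'}^{\otimes H}}\right)^p\le\exp\frac{2p^2H^2\delta^2}{D}.$$

*Proof:* See Appendix B.

**Lemma II.3.** *For every classical-message protocol there are a distribution $\bar P$ and, for each $v$, an attack such that the law $P_v$ of the server's view satisfies $\mathbb E_v\,\mathrm{TV}(P_v,\bar P)\le1/20$. Each compromised device uses only $v$ and its own transcript.*

*Proof:* See Appendix C.

**Theorem 1 (Floor against unbounded attackers).** *For every classical-message protocol there are a unit vector $v$ and an attack such that*

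$$\Pr\big[\|\nabla f_v(\hat w)\|\ge\delta/2\big]\ge0.45 .$$

*Proof:* See Appendix C.

**Remark II.1.** A compromise rate of $O(H\sqrt{\log U/D})$ suffices to erase a constant-strength signal from the server's view. This rate tends to zero as the model grows, if $H$ is fixed and $U$ is polynomial in $D$.

## III. Design of Measurement-Binding Post-Quantum Security in DQL

### A. Framework Overview

The protocol applies cryptography to the measurement itself. It has three layers.

1. *Bind:* A compromised device can only abort or substitute another quantum input to the prescribed measurement.
2. *Filter:* That measurement includes gentle tests, which barely disturb honest inputs and limit the spread of substituted ones.
3. *Aggregate:* The server finds a subspace of half the dimension in which the bias is small, and recurses on its complement.

### B. Threat Model and Post-Quantum Primitives

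Let $\lambda$ be a security parameter. From now on, $n$, $D$, $H$, $1/\alpha$, the number of rounds $K$, the circuit size and the cost of evaluating $\nabla f_0$ are polynomially bounded in $\lambda$.

An *efficient attacker* is a polynomial-size quantum circuit with quantum advice. It controls all compromised devices and may read all traffic. Security statements hold for each polynomial size bound and all sufficiently large $\lambda$.

**Assumption III.1 (Oblivious State Preparation, OSP).** *There is a polynomial-time classical-message protocol between a classical server with input $\theta\in\{0,1\}$ and a quantum device, with two properties. First, the server obtains a bit $s$, and an honest device obtains $\mathsf{Had}^\theta|s\rangle$ up to negligible error, where $\mathsf{Had}$ is the Hadamard gate. Second, no efficient device distinguishes $\theta=0$ from $\theta=1$ with non-negligible advantage.*

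OSP follows from trapdoor claw-free functions, and hence from the hardness of LWE against such attackers [15, Theorems 1.1 and 1.2].

A *one-way puzzle* [24] is a quantum polynomial-time sampler of classical key–puzzle pairs, with a possibly inefficient verifier that accepts sampled pairs. Finding an accepted key from the puzzle must be infeasible. One-way puzzles imply quantum bit commitments [24]. We use the following result.

**Fact** [25, Section 10.2]. *Suppose a quantum polynomial-time sampler outputs classical pairs $(k,s)$. Suppose there is a polynomial $q$ such that, for every efficient $\mathcal I$ and all large $\lambda$, the laws of $(\mathcal I(s),s)$ and $(k,s)$ have total variation distance at least $1/q(\lambda)$. Then one-way puzzles exist.*

### C. Robust Aggregation

Fix a sufficiently large absolute constant $C_1$, and set

$$\Lambda=\ln\frac{2DH}{\alpha},\qquad\gamma=C_1\Big(\sigma\sqrt{\frac\Lambda H}+\frac{\zeta}{\sqrt\alpha}\Big),\qquad\kappa=e^{-C_1\Lambda}.$$

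A *filter* for an observable $A$ is a test whose passing Kraus operator is $\phi(A)$. Here $0\le\phi\le1$, $\phi\ge1-\kappa$ on $[-\gamma,\gamma]$, and $\phi\le1/2$ outside $[-2\gamma,2\gamma]$. The subroutine $\mathsf{Bind}$ is supplied by Lemma III.2, and $\Pi_V$ is the projector onto a subspace $V$.

**Algorithm 1: Estimating half of a subspace** ($H\ge2$)

*Input:* $w$ and an orthonormal basis $v_1,\dots,v_k$ of $V\subseteq\mathbb R^D$. Let $\bar A_j$ be the average of $G_{v_j}$ over a device's $H$ copies.

1. For each $j$, ask a fresh group of devices to measure $\bar A_j$ to precision $\sigma/\sqrt H$ with confidence $0.99$. Let $m_j$ be the median report, clipped to $[-\sigma,\sigma]$.
2. With each device of one more group, in sequence, run $\mathsf{Bind}$ on the following measurement.
   - Draw $r$ uniformly from $\{0,\dots,H-1\}$.
   - Apply $r$ filters $F_j=\phi(\bar A_j-m_j)$, with independent uniform indices $j$. Reject if any fails.
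   - Output gradient samples $\xi,\xi'$ from two random distinct copies.
3. Over the sessions that neither abort nor reject, let $\hat\mu$ be the mean of $\Pi_V\xi$, and let $\hat S$ be the symmetrized mean of $(\Pi_V\xi)(\Pi_V\xi')^\top$.
4. Let $V'\subseteq V$ be spanned by eigenvectors of $\hat S-\hat\mu\hat\mu^\top$ for its $\lceil k/2\rceil$ smallest eigenvalues on $V$. Return $V'$ and $\Pi_{V'}\hat\mu$.

**Algorithm 2: Measurement-bound training**

1. Set $w_0=0$. For $i=0,\dots,K-1$, perform steps 2 and 3.
2. Estimate $g(w_i)$ as follows.
   - If $\alpha\sigma\le\Lambda(\alpha\sigma/\sqrt H+\sqrt\alpha\zeta)$, obtain one gradient sample through $\mathsf{Bind}$ from each device of a fresh group. Let $\hat g_i$ be their mean, counting aborts as zero.
   - Otherwise, start from $V=\mathbb R^D$ and run Algorithm 1 repeatedly, each time replacing $V$ by $V\cap V'^\perp$, until $V=\{0\}$. Let $\hat g_i$ be the sum of the returned vectors.
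3. Set $w_{i+1}=w_i-(\hat g_i+\nabla f_0(w_i))/L$.
4. Output the $w_i$, $i<K$, that minimizes $\|\hat g_i+\nabla f_0(w_i)\|$.

### D. Lemmas and Convergence Guarantee

The next three lemmas use Assumption III.1. Basis $0$ means $Z$ and basis $1$ means $X$.

**Lemma III.1.** *For every inverse-polynomial $\varepsilon$ there is an efficient classical-message protocol that gives the server, within error $\varepsilon$, the outcome of measuring an honest device's qubit in a basis $\theta$ of the server's choice.*

*For every efficient device there is an efficient simulator that is not told $\theta$ and either aborts or outputs a qubit $Q$. Running the protocol is computationally $\varepsilon$-indistinguishable from running the simulator and measuring $Q$ in basis $\theta$. This holds jointly for the server's output, the device's final state and any reference system.*

*Proof:* See Appendix D.

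**Lemma III.2.** *Let $\{E_y\}$ be a measurement given by a polynomial-size circuit, and let $\varepsilon$ be inverse polynomial. There is an efficient classical-message protocol $\mathsf{Bind}$, with server output $y$ or $\bot$, such that:*

*(a) For an honest device holding one copy of $\omega$, the output law is $\varepsilon$-close to $(\operatorname{tr}E_y\omega)_y$.*

*(b) For every efficient device there is $\tau\succeq0$ with $\operatorname{tr}\tau\le1$ such that*

$$\Big|\mathbb E\varphi(\mathrm{output})-\sum_y\varphi(y)\operatorname{tr}E_y\tau\Big|\le\varepsilon$$

*for every efficiently computable $\varphi$ with $|\varphi|\le1$ and $\varphi(\bot)=0$.*

*Proof:* See Appendix E.

**Lemma III.3.** *Let $\alpha\le1/20$ and let Assumptions II.2 and II.3 hold. With $\operatorname{poly}(D,H,1/\alpha)\log(2/\eta)$ devices, Algorithm 1 satisfies $\|\Pi_{V'}(\hat\mu-g)\|=O(\alpha\gamma)$ with probability at least $1-\eta$ against every efficient attacker.*

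*Proof:* See Appendix F.

**Theorem 2 (Optimal floor against efficient attackers).** *Let $\alpha\le1/20$ and*

$$\Phi=\min\Big\{\alpha\sigma,\ \frac{\alpha\sigma}{\sqrt H}+\sqrt\alpha\,\zeta\Big\}.$$

*(a) Let Assumptions II.1–II.3 and III.1 hold. Algorithm 2 runs in polynomial time with a classical server and $M=\operatorname{poly}(D,H,1/\alpha)\log(2K)$ devices per round. Against every efficient attacker, with probability at least $0.9$,*

$$\|\nabla f(\hat w)\|\le\sqrt{\frac{2L\Delta}{K}}+O\big(\min\{\alpha\sigma,\Lambda\Phi\}\big).$$

*(b) Let $\sigma^2$ be an integer. For every protocol, even with quantum links and arbitrarily many devices, there are an efficient attacker and an instance satisfying Assumptions II.1–II.3 with $L=2\sigma^2$ and $\Delta=1$ such that $\|\nabla f(\hat w)\|\ge\Phi/4$ with probability at least $1/2$.*

*Proof:* See Appendix G.

**Remark III.1.** A server that can send the single qubit $\mathsf{Had}^\theta|s\rangle$, with $s$ uniform, has perfectly secure OSP. Our proof then gives Theorem 2(a) against unbounded attackers. Thus the transmitter used in quantum key distribution can remove the floor of Theorem 1, although the keys it distributes cannot. This use of trusted quantum inputs is in the spirit of [26].

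### E. Necessity of Cryptography

**Theorem 3.** *Consider a uniform quantum polynomial-time classical-message protocol for the family $f_v$. Let $D\ge4$, $H$, $U$ and $\alpha\le1/2$ be efficiently computable from $\lambda$, and let $\delta$ be given by (1). Suppose that for every $v$ and every efficient attacker,*

$$\Pr\big[\|\nabla f_v(\hat w)\|<\delta/2\big]\ge2/3 .$$

*Then one-way puzzles exist.*

*Proof:* See Appendix H.

**Remark III.2.** Theorem 3 assumes only that the final model is accurate. The protocol need not test qubits, identify attackers or hide anything. The puzzle is built from its plaintext messages.

## IV. Comparison of Results

Table I compares the bounds for $\sigma=1$, $\zeta=0$ and polynomially many devices.

**Table I. Convergence floor with compromised devices**

| Links | Attacker | Assumption | Floor |
|---|---|---|---|
| Classical, perfectly secure | Unbounded | None | $\tilde\Omega(\min\{1,\alpha\sqrt D/H\})$ |
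| Classical | Efficient | No one-way puzzles | The same, for efficient protocols and infinitely many $\lambda$ |
| Classical | Efficient | LWE | $\tilde\Theta(\alpha/\sqrt H)$ |
| Quantum | Unbounded | None | $\tilde\Theta(\alpha/\sqrt H)$ |

By (1), reaching error $\tilde O(\alpha/\sqrt H)<1/8$ against unbounded attackers takes $\exp(\tilde\Omega(D/H))$ devices. Under LWE, polynomially many suffice against efficient ones. The separation therefore concerns models with many more parameters than shots per device.

These results are theoretical. The polynomial overheads are large, and honest devices need reliable coherent memory, so Algorithm 2 is not a near-term design. The data loss is linear in the state, and the compromised set is fixed before training.

## V. Conclusion

For DQL over classical links with compromised devices, the attainable error depends on whether cryptography is possible. Without one-way puzzles, efficient attackers impose a floor that grows as $\sqrt D$. Under LWE, a classical server matches the best protocol with quantum links up to a logarithm. It remains open to locate the minimal assumption between one-way puzzles and OSP, and to reduce the overhead to a practical level.

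## Appendix: Detailed Derivations

### A. Proof of Lemma II.1

Conjugation by the $j$th rotation sends $\Gamma_0$ to $\cos w_j\,\Gamma_0+\sin w_j\,\Gamma_j$ and fixes $\Gamma_i$ for $i\notin\{0,j\}$. Hence $O(w)=\sum_{j=0}^Dx_j(w)\Gamma_j$, where

$$x_0=\prod_i\cos w_i,\qquad x_j=\sin w_j\prod_{i<j}\cos w_i .$$

With $v_0=0$, we get $f_v=\delta\langle v,x\rangle+\|w\|^2/2$.

These are spherical coordinates, so the vectors $\partial_jx$ are orthogonal, with norms $\prod_{i<j}|\cos w_i|\le1$. Since $\|\sum_ja_j\Gamma_j\|=\|a\|$ for real $a$, we have $\sigma=1$. Also $\zeta=0$, $f_v(0)=0$ and $f_v\ge-1/4$.

For $i<j$ and $\cos w_i\ne0$, we have $\partial_i\partial_jx=-\tan w_i\,\partial_jx$. So for a unit vector $z$,

$$\partial_z^2x=\sum_jz_j^2\,\partial_j^2x-2\sum_jz_j\Big(\sum_{i<j}z_i\tan w_i\Big)\partial_jx .$$

Here $\|\partial_j^2x\|\le1$, and

$$\Big(\sum_{i<j}z_i\tan w_i\Big)^2\|\partial_jx\|^2\le\frac{\sum_{i<j}\tan^2w_i}{\prod_{i<j}(1+\tan^2w_i)}\le1 .$$

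By orthogonality and continuity, $\|\partial_z^2x\|\le3$ everywhere. The Hessian of $f_v$ therefore has spectrum in $[1/4,7/4]$.

Suppose both gradients have norm below $\delta/2$. Their sum and difference give $\|w\|<1/8$ and $\|\nabla\langle v,x(w)\rangle\|<1/2$. But this last gradient equals $v$ at $w=0$ and is $3$-Lipschitz, so its norm is at least $5/8$, a contradiction. ∎

### B. Proof of Lemma II.2

We have $\rho_v-\rho_{v'}\preceq2^{-n}\delta\|v-v'\|I$ and $\rho_{v'}\succeq2^{-n}(1-\delta)I$. Hence $\rho_v\preceq(1+\frac43\delta\|v-v'\|)\rho_{v'}$. Taking tensor powers shows that $\psi(v)=\ln\operatorname{tr}E\rho_v^{\otimes H}$ is Lipschitz with constant $\ell=\frac43H\delta$.

Concentration on the sphere [27, Chapter 2] states that an $\ell$-Lipschitz function satisfies

$$\mathbb Ee^{p(\psi-\mathbb E\psi)}\le e^{p^2\ell^2/(2(D-2))}.$$

By Jensen's inequality, $e^\psi/\mathbb Ee^\psi\le e^{\psi-\mathbb E\psi}$. The claim follows because $2(D-2)\ge D$. ∎

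### C. Proofs of Lemma II.3 and Theorem 1

Fix a device and a transcript $t$ of its incoming messages and replies. When fed those incoming messages, an honest device gives those replies with probability $p_v(t)=\operatorname{tr}E_t\rho_v^{\otimes H}$, for some $E_t\succeq0$. Discard transcripts with $E_t=0$, and define

$$\bar p=\mathbb E_{v'}p_{v'},\qquad R=p_v/\bar p,\qquad a=1-(1-\alpha)R,\qquad q=a\bar p .$$

Let $\bar P$ be the law of the execution in which all devices are honest and each has its own independent uniform direction. This law does not depend on $v$. A history $h$ with local transcripts $t_u$ has probability $\bar P(h)=c(h)\prod_u\bar p(t_u)$, where $c(h)$ collects the server's choices.

*The attack.* Call $t$ *safe* if $a>0$ on $t$ and on all its prefixes. The empty transcript has $a=q=\alpha$. After a safe $t$ and an incoming message $x$, a compromised device replies $y$ with probability proportional to $q(txy)_+$. This is well defined because $\sum_yq(txy)=q(t)>0$, and it keeps the transcript safe.

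Let $b(t)$ be the probability that this strategy gives the replies in $t$. The normalizer is at least $q(t)$, so induction gives

$$\alpha b(t)\le q(t)=a(t)\bar p(t)\quad\text{for safe }t.\tag{2}$$

Under the attack, $P_v(h)=c(h)\prod_um(t_u)$ with $m=(1-\alpha)p_v+\alpha b$. By (2), $m\le\bar p$ on safe transcripts. Hence $\mathrm{TV}(P_v,\bar P)$ is at most the $P_v$-probability that some transcript becomes unsafe.

*Unsafe transcripts are rare.* Suppose $h$ ends at the first step at which a transcript is unsafe, and that transcript belongs to $u$. Then $b(t_u)=0$ and $R(t_u)\ge1/(1-\alpha)\ge e^\alpha$. So for $p\ge1$,

$$P_v(h)\le\bar P(h)R(t_u)\le e^{-\alpha(p-1)}\bar P(h)R(t_u)^p .$$

For fixed $v$, the process $R(t_u)$ is a martingale under $\bar P$, so $R(t_u)^p$ is a submartingale. The sum over all such $h$ is therefore at most $e^{-\alpha(p-1)}\mathbb E_{\bar P}R(t_u^{\rm final})^p$.

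Average over $v$, apply Lemma II.2 to each final transcript, and sum over $u$. This gives

$$\mathbb E_vP_v(\text{unsafe})\le U\exp\big(-\alpha(p-1)+2p^2H^2\delta^2/D\big).$$

Put $\ell=\ln(20U)$ and $p=3\ell/\alpha$. Then $\alpha(p-1)\ge2\ell$, and by (1) the positive term is at most $18\ell/25$. The bound is at most $Ue^{-\ell}=1/20$, which proves Lemma II.3.

Under $\bar P$ the output is independent of $v$. By Lemma II.1 and the symmetry $v\mapsto-v$, it satisfies $\|\nabla f_v(\hat w)\|<\delta/2$ with probability at most $1/2$. Under the attack this probability, averaged over $v$, is at most $0.55$. Theorem 1 follows. ∎

### D. Proof of Lemma III.1

*Protocol.* Consider the Mermin–Peres square

$$\begin{array}{ccc}I\otimes X&X\otimes I&X\otimes X\\ Z\otimes I&I\otimes Z&Z\otimes Z\\ Z\otimes X&X\otimes Z&Y\otimes Y\end{array}$$

A *context* $c$ is a row or a column. Its entries commute and have product $\operatorname{sgn}(c)I$, where the sign is negative only for the third column. Malformed messages are replaced by default values.

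In the subroutine $\mathsf{Prep}(c)$, the device starts a two-qubit register in $|00\rangle$. For each of the nine cells $e$, the parties run OSP with input $1$ if $e\in c$ and input $0$ otherwise. The device uses the OSP qubit to control the cell's Pauli operator on the register, measures the control in the $X$ basis, and reports the bit $s'$.

For $e\in c$, this measures the cell's operator with outcome $(-1)^{s+s'}$. For $e\notin c$, it applies the $s$th power of that operator. The server can thus compute the final eigenvalues $a_e$ for $e\in c$. It computes two of them and defines the third by $\prod_{e\in c}a_e=\operatorname{sgn}(c)$.

A *test* runs $\mathsf{Prep}(c)$ for a uniform $c$, announces a uniform $e\in c$, and requires the answer $a_e$. An honest device passes by measuring that cell. For a large polynomial $N$, the protocol is as follows.

1. The server draws a secret uniform $r\in\{0,\dots,N-1\}$ and runs $r$ tests. It aborts if one fails.
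2. It runs $\mathsf{Prep}(c_\theta)$, where $c_0$ is row 2 and $c_1$ is row 1. The first register qubit is now an eigenstate in basis $\theta$, with eigenvalue $a=a_{21}$ or $a=a_{12}$ respectively.
3. On request, the device measures $Z\otimes Z$ and $X\otimes X$ on that qubit and its data qubit, and reports the signs $b_0,b_1$. The server outputs $ab_\theta$.

Completeness follows because $ab_\theta$ is the data qubit's outcome in basis $\theta$.

*Anticommutation.* Purify an arbitrary efficient device. Its answer to question $e$ is then the outcome of an efficient binary observable $A_e$.

Let $\varrho_{c,\mathbf a}$ be the subnormalized state of the device and reference after $r$ passed tests and $\mathsf{Prep}(c)$ with server values $\mathbf a$, averaged over $r$. Put $\varrho_c=\sum_{\mathbf a}\varrho_{c,\mathbf a}$. Put $\Psi_c=\bigoplus_{\mathbf a}\varrho_{c,\mathbf a}^{1/2}$, with the Hilbert–Schmidt norm, and let $a_e$ act as a scalar on each summand.

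We write $\approx$ for an error $O(N^{-1/2})+\operatorname{negl}(\lambda)$. For vectors this is distance, and for states it is efficient distinguishing advantage. Changing the nine OSP inputs one at a time shows that the six states $\varrho_c$ are indistinguishable up to negligible advantage.

The events "the first failure is in test $r+1$" are disjoint, so their average probability is at most $1/N$. There are 18 pairs $(c,e)$, and therefore

$$\|(A_e-a_e)\Psi_c\|^2\le72/N\qquad(e\in c).\tag{3}$$

For signed products $B,B'$ of boundedly many $A_e$, write $B\simeq B'$ if $B\Psi_c\approx B'\Psi_c$ for all $c$. It suffices to check one context. Indeed,

$$\|(B-B')\Psi_c\|^2=2\operatorname{tr}\varrho_c-2\operatorname{Re}\operatorname{tr}(B^\dagger B'\varrho_c)$$

is efficiently measurable by a Hadamard test, so it depends only negligibly on $c$.

Left multiplication by $A_e$ preserves $\simeq$ by unitarity. Right multiplication does too: check it in a context containing $e$ and use (3). Equation (3) also gives $A_eA_{e'}\simeq\operatorname{sgn}(c)A_{e''}$ for every ordering $e,e',e''$ of a context $c$. Consequently,

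$$A_{11}A_{21}A_{12}A_{22}\simeq A_{31}A_{32}\simeq A_{33}\simeq-A_{13}A_{23}\simeq-A_{11}A_{12}A_{21}A_{22}.$$

Cancel the outer factors. With $\hat Z=A_{21}$ and $\hat X=A_{12}$, we obtain $\hat Z\hat X\simeq-\hat X\hat Z$.

*Simulator.* The simulator plays the server in steps 1 and 2 with context $c_0$, and obtains $a_{21}=(-1)^z$. It applies the isometry

$$\psi\mapsto\big(|z\rangle_Q\otimes\psi+|z\oplus1\rangle_Q\otimes\hat X\psi\big)/\sqrt2 .$$

It then runs step 3 with the device. It applies $X$ to $Q$ if $b_0=-1$, and $Z$ if $b_1=-1$. These corrections multiply the outcome in basis $\theta$ by $b_\theta$. The aborted branches of the real and simulated experiments are identical, so it suffices to compare the others just before step 3.

Let $\mathcal M_0$ and $\mathcal M_1$ measure $\hat Z$ and $\hat X$, keeping both the outcome and the state. By (3), the real joint state of $a$, the device and the reference is $\approx\mathcal M_\theta(\varrho_{c_\theta})$.

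For $\theta=1$, measuring $Q$ applies $(I\pm\hat X)/2$ up to a sign. The result is exactly $\mathcal M_1(\varrho_{c_0})$, which is $\approx\mathcal M_1(\varrho_{c_1})$.

For $\theta=0$, the outcome is $a_{21}$ with state $\Psi_{c_0}$, or $-a_{21}$ with state $\hat X\Psi_{c_0}$, each with weight $1/2$. In both cases $\hat Z$ agrees with the outcome up to $\approx$, by (3) and anticommutation. The result is thus

$$\approx\mathcal M_0\big(\tfrac12\varrho_{c_0}+\tfrac12\hat X\varrho_{c_0}\hat X\big).$$

Finally, $\hat X\varrho_{c_0}\hat X\approx\hat X\varrho_{c_1}\hat X\approx\varrho_{c_1}\approx\varrho_{c_0}$, where the middle step uses (3). Taking $N$ to be a large multiple of $\varepsilon^{-2}$ completes the proof. ∎

### E. Proof of Lemma III.2

We construct a protocol in which the device sends qubits one at a time and the server silently measures each in an adaptively chosen basis, $X$ or $Z$. We then replace each transmission by Lemma III.1. A hybrid argument adds up the errors, which can be made smaller than any given inverse polynomial. After all replacements, the simulators receive no information about the server's choices. A cheating device therefore amounts to one subnormalized state of all transmitted qubits.

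*Real gates.* Approximate the measurement circuit using $\mathsf{Had}$ and $\operatorname{diag}(1,1,1,i)$, which form a universal set [28]. Following [28], add one input qubit and replace each phase gate by a doubly controlled $XZ$ on that qubit. The new circuit can be written with $\mathsf{Had}$ and $CCZ$ only.

On the two eigenspaces of $XZ$, it measures $\{E_y\}$ and the complex conjugate $\{\overline{E_y}\}$ respectively. An honest device uses the first eigenspace. Since $\operatorname{tr}\overline{E_y}\tau=\operatorname{tr}E_y\overline\tau$, every input gives an outcome law of the required form. It suffices to bind this real circuit.

*Blocks.* Each input wire starts at a vertex called a *port*. All other vertices are *inner* and start in $|+\rangle$. An edge denotes $CZ$. The server tracks known Pauli errors through the following gadgets.

- *Hadamard:* Join the current vertex of a wire to a new vertex, and measure the old one in $X$.
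- *Optional $CZ$ between vertices $p,p'$:* Add a path $p-c-c'-p'$. Measuring $c,c'$ in $Z$ applies only known $Z$ gates. Measuring them in $X$, with outcome bits $s,s'$, applies the phase $(-1)^{(p+s)(p'+s')}$. This is $CZ$ up to known $Z$ gates.
- *$CCZ$:* Apply it to the three current vertices, together with three optional $CZ$ gates. The server uses these to cancel the $CZ$ gates that arise when known $X$ errors are moved through $CCZ$.

Output vertices are measured in $Z$. All entangling gates are diagonal, so they can be applied first. Let $\mathcal D$ be their product, and let $N_0\ge2$ be the number of inner vertices. A valid *block* is a state $\mathcal D(\psi\otimes|+\rangle^{\otimes N_0})$. On such a block, the server's measurements evaluate the circuit on $\psi$, undoing any known initial Pauli error.

Valid blocks form the joint $+1$ eigenspace of the commuting operators $\mathcal DX_i\mathcal D$, for inner $i$. Let $\Pi$ project onto this space. Each of these operators can be tested by measuring $i$ in $X$ and the rest of the block in $Z$. For a uniform $i$, the test's acceptance operator commutes with $\Pi$ and is at most $\Pi+(1-1/N_0)(I-\Pi)$.

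*Using the input once.* The honest device prepares $B$ valid blocks with ports in $|+\rangle$. It joins each data qubit to the corresponding port of every block through a separate middle vertex in $|+\rangle$. It sends the middle vertices and data qubits first, and then the blocks.

The server secretly picks one block uniformly. It measures that block's middle vertices and the data qubits in $X$, and all other middle vertices in $Z$. An $X$ measurement of a middle vertex forces the port's bit to equal the data bit up to a known flip. Measuring the data qubit then completes a teleportation into the port. The $Z$ measurements cause only known $Z$ errors, which preserve validity.

The server evaluates the chosen block and tests all the others. At the end it outputs $\bot$ if any test failed. This proves (a).

*Soundness.* The projectors $\Pi$ of the blocks commute with the tests' acceptance operators. The probability that all tests pass while the chosen block lies outside $\Pi$ is therefore at most

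$$\max_{m\ge1}\frac mB\Big(1-\frac1{N_0}\Big)^{m-1}\le\frac{N_0}B .$$

By the gentle measurement lemma, projecting the chosen block onto $\Pi$ changes the accepted subnormalized state by at most $2\sqrt{N_0/B}$ in trace norm. After this projection, the block encodes a state on its ports. Undo the server's recorded Pauli error, and sum over its choice of block and its middle and data outcomes with their weights. This gives the required $\tau$. Taking $B$ to be a large multiple of $N_0/\varepsilon^2$ proves (b). ∎

### F. Proof of Lemma III.3

Vectors and matrices below are restricted to $V$ and written in the basis $v_j$. By a Chernoff bound, at most a fraction $2\alpha$ of every group is compromised, except with probability $\eta/3$. Fix such a pattern.

*Implementation.* Each $\bar A_j$ is a linear combination of $2DH$ efficient unitaries, with total weight at most $\sqrt D$. Hamiltonian simulation [29] and phase estimation therefore measure it efficiently to inverse-polynomial precision.

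To implement a filter, coherently estimate $\bar A_j-m_j$ to precision $\gamma/2$ with failure probability $\kappa$. Require the estimate to lie in $[-3\gamma/2,3\gamma/2]$, uncompute, and require the ancillas to return to zero. The passing Kraus operator has the stated form. Simulation and rounding errors can be made exponentially small, and we omit them.

*Medians.* An exact honest measurement of $\bar A_j$ has mean $g_j$ and variance at most $\sigma^2/H+\zeta^2$. By Chebyshev's inequality, an honest report is within $4(\sigma/\sqrt H+\zeta)$ of $g_j$ with probability at least $0.87$. Except with probability $\eta/3$, all the medians are within this distance.

*Honest inputs.* Call a state $\rho_u$ *typical* if $\|g_u-g\|\le\zeta/\sqrt\alpha$. This has probability at least $1-\alpha$. Let $\omega^\circ$ and $g^\circ$ be the means of $\rho_u^{\otimes H}$ and $g_u$ conditioned on typicality. Assumption II.3 and Cauchy–Schwarz give

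$$\|g^\circ-g\|\le\alpha\gamma,\qquad\operatorname{tr}\operatorname{Cov}(g_u\mid\text{typical})\le\alpha\gamma^2.\tag{4}$$

Typical states satisfy $|g_{u,j}-m_j|\le\gamma/2$. By Hoeffding's inequality,

$$\operatorname{tr}(I-F_j)^2\omega^\circ\le\kappa^2+2e^{-H\gamma^2/(8\sigma^2)}\le3\kappa^2 .$$

Let $\mathcal F$ be the trace-nonincreasing map describing the passed filter stage. The $F_j$ are contractions, so a product of fewer than $H$ of them moves $(\omega^\circ)^{1/2}$ by at most $\sqrt3H\kappa$ in Hilbert–Schmidt norm. Thus

$$\|\mathcal F(\omega^\circ)-\omega^\circ\|_1\le4H\kappa.\tag{5}$$

*Arbitrary inputs.* Put $\mathcal E(\tau)=k^{-1}\sum_jF_j\tau F_j$, so that $\mathcal F=H^{-1}\sum_{r<H}\mathcal E^r$. For $\tau\succeq0$, telescoping the traces gives

$$\sum_j\operatorname{tr}(I-F_j^2)\mathcal F(\tau)\le\frac kH\operatorname{tr}\tau .$$

Also $(\bar A_j-m_j)^2\preceq4\gamma^2I+6\sigma^2(I-F_j^2)$. Hence

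$$\sum_j\operatorname{tr}(\bar A_j-m_j)^2\mathcal F(\tau)\le5\gamma^2k\operatorname{tr}\tau.\tag{6}$$

*The observed statistics.* Condition on the server's view before a session, and treat the attacker's conditional state as advice. If the device is compromised, Lemma III.2 supplies one subnormalized input that explains all the statistics in step 3. If it is honest, its mean input is $\mathbb E\rho_u^{\otimes H}$.

The average of these inputs over the sessions has the form $\pi\omega^\circ+\tau$, where $\pi\ge1-3\alpha$, $\tau\succeq0$ and $\operatorname{tr}\tau\le1-\pi$. Apply Azuma's inequality to the acceptance indicator and to the entries of $\xi$ and $\xi\xi'^\top$, all bounded by $D^2$. Except with probability $\eta/3$, their empirical averages match those of this input to any chosen accuracy $1/\operatorname{poly}(D,H,1/\alpha)$. We choose the error of $\mathsf{Bind}$ accordingly.

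Normalize $\pi\omega^\circ+\mathcal F(\tau)$ to a state $\Omega=(1-\beta)\omega^\circ+\beta\tau_*$. By (6),

$$\beta\le3\alpha,\qquad\beta\sum_j\operatorname{tr}(\bar A_j-m_j)^2\tau_*\le18\alpha\gamma^2k.\tag{7}$$

For a state $\omega$, let $\mu(\omega)=\mathbb E\xi$ and $C(\omega)=\mathbb E\xi\xi'^\top-\mu\mu^\top$, with the samples taken from two random distinct copies. By (5) and the preceding accuracy,

$$\|\hat\mu-\mu(\Omega)\|\le\alpha\gamma,\qquad\|\hat S-\hat\mu\hat\mu^\top-C(\Omega)\|\le\alpha\gamma^2.\tag{8}$$

*Locating the bias.* For a unit $v\in V$, imagine measuring $G_v$ on every copy of $\omega$. Let the outcomes be $x_1,\dots,x_H\in[-\sigma,\sigma]$, with mean $\bar x$. We have the identity

$$\frac1{H(H-1)}\sum_{h\ne h'}x_hx_{h'}=\bar x^2-\frac{H^{-1}\sum_hx_h^2-\bar x^2}{H-1}.$$

So every state, including an entangled one, satisfies

$$-\frac{\sigma^2}{H-1}\le v^\top C(\omega)v\le\operatorname{Var}_\omega(\bar x).\tag{9}$$

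Put $d=\mu(\tau_*)-g^\circ$. Then $\mu(\Omega)=g^\circ+\beta d$, and

$$C(\Omega)=(1-\beta)\operatorname{Cov}(g_u\mid\text{typical})+\beta C(\tau_*)+\beta(1-\beta)dd^\top .$$

Let $C^+=C(\Omega)+\beta\sigma^2I/(H-1)$. By (9), $C^+\succeq\beta(1-\beta)dd^\top$. By (4), (7), (9) and $|g_j^\circ-m_j|\le\gamma/2$,

$$\operatorname{tr}C^+\le\alpha\gamma^2+\beta\sum_j\operatorname{tr}(\bar A_j-g_j^\circ)^2\tau_*+\frac{\beta\sigma^2k}{H-1}=O(\alpha\gamma^2k).$$

Since $C^+\succeq0$, its $\lceil k/2\rceil$ smallest eigenvalues are at most $2\operatorname{tr}C^+/k$. By (8) and Weyl's inequality, $v^\top C^+v=O(\alpha\gamma^2)$ for every unit $v\in V'$. Hence $\beta\|\Pi_{V'}d\|^2=O(\alpha\gamma^2)$, and so $\|\beta\Pi_{V'}d\|=O(\alpha\gamma)$. Adding the errors in (4) and (8) proves the lemma. ∎

### G. Proof of Theorem 2

*(a)* Consider the first branch of Algorithm 2, which includes $H=1$. The Azuma argument of Appendix F shows that $\hat g_i$ is within $\alpha\sigma$ of $(1-\hat\alpha)g+(\operatorname{tr}\tau G_j)_j$. Here $\hat\alpha\le2\alpha$ is the compromised fraction of the group, $\tau\succeq0$ and $\operatorname{tr}\tau\le\hat\alpha$. Assumption II.2 then bounds the error by $5\alpha\sigma$.

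The second branch makes at most $1+\log_2D$ calls to Algorithm 1. Their subspaces are orthogonal and span $\mathbb R^D$. By Lemma III.3, the error is

$$O\big(\alpha\gamma\sqrt{\log 2D}\big)=O\big(\Lambda(\alpha\sigma/\sqrt H+\sqrt\alpha\zeta)\big).$$

Take $\eta=1/(10K(1+\log_2D))$. With probability at least $0.9$, all $K$ gradient estimates then have error at most $\epsilon=O(\min\{\alpha\sigma,\Lambda\Phi\})$. Smoothness gives

$$f(w_{i+1})\le f(w_i)-\frac{\|\nabla f(w_i)\|^2}{2L}+\frac{\epsilon^2}{2L}.$$

Summing shows that some iterate has gradient norm at most $\sqrt{2L\Delta/K}+\epsilon$. Selecting by estimated norm loses at most $2\epsilon$ more.

*(b)* Use one qubit, and let $s=w_1+\dots+w_{\sigma^2}$. Take $O(w)=\cos s\,Z+\sin s\,X$ and $f_0=\sigma^2\|w\|^2/2$. For $0<\chi\le1$, populations with mean states $(I\pm\chi X)/2$ give $f_\pm=\pm\chi\sin s+f_0$. Assumptions II.1 and II.2 hold.

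Suppose both gradients have norm below $\chi\sigma/2$. Their sum gives $|s|<1/2$ and their difference gives $|\cos s|<1/2$, which is impossible. So if attacks make the two populations indistinguishable, one of them has error at least $\chi\sigma/2$ with probability at least $1/2$. In both attacks below, compromised devices run the honest protocol on substituted inputs.

First let every honest state be $(I\pm\chi X)/2$, with $\chi=\alpha/\sqrt H$. In the $X$ basis, the $H$ copies are product distributions $p_\pm$ with

$$\mathrm{TV}(p_+,p_-)\le\sqrt{1-(1-\chi^2)^H}\le\alpha .$$

A compromised device draws its input from the measure $\frac{1-\alpha}\alpha(p_\mp-p_\pm)_+$, and puts the remaining mass on a fixed string. This is efficient, because the measure depends only on Hamming weight. The overall input law is $(1-\alpha)\max\{p_+,p_-\}$ plus a point mass, and it is the same for both signs.

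Next, if $\zeta>0$, let $\chi'=\min\{1,\zeta/(\sigma\sqrt\alpha)\}$. An honest state is $(I\pm\chi'X)/2$ with probability $\alpha$, and $I/2$ otherwise. Assumption II.3 holds, and $\chi=\alpha\chi'$. A compromised device uses $(I\mp\chi'X)/2$ with probability $1-\alpha$, and $I/2$ otherwise. Each signed state then occurs with probability $\alpha(1-\alpha)$ under both populations.

The larger of the two bounds is

$$\tfrac12\max\Big\{\frac{\alpha\sigma}{\sqrt H},\ \min\{\alpha\sigma,\sqrt\alpha\zeta\}\Big\}\ge\frac\Phi4 .\qquad∎$$

### H. Proof of Theorem 3

Assume one-way puzzles do not exist. We implement the attack of Appendix C efficiently, using the notation of that appendix. Let the protocol have at most $T$ steps. Directions and states are generated to exponential precision. By the Lipschitz bound in Appendix B, this changes the estimates below only negligibly.

*The sampler.* Choose uniformly a direction $v$, a device $u$, a step $i\le T$ and a mode in $\{1,2\}$. Set $z=0$ in mode 1, and choose a uniform bit $z$ in mode 2. Run the protocol with honest devices on independent uniform directions, except that $u$ uses $v$ when $z=1$.

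If step $i$ is not an exchange with $u$, output a fixed dummy pair. Otherwise let $t$ be the earlier transcript of $u$, and let $(x,y)$ be the exchange.

- In mode 1, the puzzle is $(1,v,u,t,x)$ and the key is $y$.
- In mode 2, the puzzle is $(2,v,u,t,x,y)$ and the key is $z$.

In the product formula for histories, the factors of the server and the other devices depend on neither $y$ nor $z$. In mode 1, the key therefore has conditional law $\bar p(y\mid tx)=\bar p(txy)/\bar p(t)$. In mode 2, it equals $1$ with conditional probability

$$\pi(txy)=\frac{R(txy)}{1+R(txy)}.$$

By the Fact in Section III-B, for every inverse-polynomial $\varepsilon$ there is an efficient inverter $\mathcal I$ with error at most $\varepsilon$ for infinitely many $\lambda$. Let $e_1(tx)$ and $e_2(txy)$ be its conditional total variation errors in the two modes. A given step of a $\bar P$-execution is sampled, in each mode, with weight at least $1/(4TU)$. Hence

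$$\mathbb E_v\mathbb E_{\bar P}\sum_{\rm steps}(e_1+e_2)\le4TU\varepsilon.\tag{10}$$

*The efficient attack.* Define

$$\Xi(\pi)=\Big(1-(1-\alpha)\frac\pi{1-\pi}\Big)_+,\qquad\Xi(1)=0 .$$

For $\alpha\le1/2$ this function is $5$-Lipschitz on $[0,1]$, and $\Xi(\pi(txy))=a(txy)_+$.

To answer $x$ after $t$, a compromised device makes up to $N$ independent trials. In each trial it draws $y$ from $\mathcal I$ in mode 1, and estimates $\pi(txy)$ by the mean $\hat\pi$ of $N$ calls in mode 2. It accepts $y$ with probability $\Xi(\hat\pi)$. It sends the first accepted reply, or a default reply if none is accepted.

*Error in one step.* The exact attack samples from $\nu/\mathcal Z$, where

$$\nu(y)=\bar p(y\mid tx)\,a(txy)_+,\qquad\mathcal Z=\sum_y\nu(y)\ge a(t).$$

One trial yields an accepted measure $\tilde\nu$ with

$$\|\tilde\nu-\nu\|_1\le\eta:=2e_1(tx)+5\,\mathbb E_{y\sim\bar p(\cdot\mid tx)}e_2(txy)+5/\sqrt N .$$

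Suppose $\eta\le\mathcal Z/2$. The normalized measures then differ by at most $\eta/\mathcal Z$ in total variation. All trials fail with probability at most $(1-\mathcal Z/2)^N\le2/(N\mathcal Z)$. The efficient and exact replies therefore differ in total variation by at most

$$\frac{2(\eta+1/N)}{a(t)}.\tag{11}$$

If $\eta>\mathcal Z/2$, this bound exceeds $1$ and holds trivially.

*Total error.* Couple the two attacks until they first disagree or some transcript becomes unsafe. Consider a history $h$ in which all transcripts are safe and the server has just sent $x$ to $u$. By (2), the exact attack reaches $h$ with $u$ compromised with probability at most $a(t_u)\bar P(h)$. This factor cancels the denominator in (11).

By (10), a disagreement before the first unsafe step thus has probability $O(TU\varepsilon+T/\sqrt N)$, on average over $v$. Polynomial choices of $1/\varepsilon$ and $N$ make this at most $1/20$.

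In the exact attack, a transcript becomes unsafe with average probability at most $1/20$. On safe histories $P_v\le\bar P$, so the probability of staying safe and reaching $\|\nabla f_v(\hat w)\|<\delta/2$ is at most $1/2$ on average. Against the efficient attack, the average success probability is therefore at most

$$\tfrac12+\tfrac1{20}+\tfrac1{20}+\operatorname{negl}(\lambda)<\tfrac23$$

for infinitely many $\lambda$. For each such $\lambda$, fix a direction $v$ whose success probability is at most this average, and give it to the attacker as advice. This contradicts the hypothesis. ∎
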